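# Symmetry Breaking in Certified Edge Unlearning for Deep Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-protection law has made it important to remove edges from a trained Graph Neural Network (GNN) without retraining it. The CEU method of Wu et al. adds a random linear term to the training loss and answers each request with one influence update. Its certificate assumes convexity, but the method is also applied to deep GNNs. The loss of a deep GNN is invariant under relabeling its hidden units, and the linear term is not. We ask what happens to the certificate when the noise decides which copy of the network is returned.

We show that the certificate fails even when the optimum is unique and the gradient residual is zero. We compute the optimal δ to first order. It depends on neither ε nor the noise level, and on an explicit two-layer GCN of width $h$ it is asymptotically at least $3.5\,hk/n$ for $k$ removed edges and $n$ nodes. A fixed rule for choosing the copy does not help, because removing the same edges in two different orders can flip a hidden unit. Choosing the copy secretly, and independently of the noise, restores a second-order certificate.

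**KEYWORDS:** Graph unlearning, certified removal, objective perturbation, weight-space symmetry

## 1 INTRODUCTION

Under the right to be forgotten, a user may ask a platform to erase a relationship from the models trained on its social graph. Certified unlearning [8] requires the corrected model to be statistically indistinguishable from a retrained one.

CEU [13] pursues this goal in two steps. It trains with a Gaussian term $b^\top\theta$ added to the loss. When edges are removed, it takes one influence step, which leaves a gradient residual of second order in the size of the request. The noise is meant to hide this residual. Wu et al. restrict their guarantee to strongly convex losses and report good empirical results on deep GNNs.

It is tempting to conclude that convexity is only a convenience. The perturbed objective almost surely has a unique global minimizer, whether or not it is convex. Near a nondegenerate minimizer, the influence step is as accurate as in the convex case.

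However, hidden units can be permuted, and for odd activations their signs can be flipped [2]. The optimum therefore comes in several equivalent copies, and $b$ breaks the tie. Given the returned copy, the noise is a Gaussian *restricted to a region that depends on the graph*. The influence step corrects the parameters but does not correct this region.

**Our contributions.** Let $t$ measure the change in the loss. For smooth mean-aggregation GCNs, $t=O(k/n)$.

► **An exact failure rate.** Under a mild geometric condition, every accurate local update has $\delta=\Omega(t)$ for every $\epsilon$ (Theorem 5). This includes fine-tuning to convergence. For CEU we determine the leading constant (Theorem 6).

► **An obstruction for every fixed selection rule.** We construct a graph on which two deletion orders lead to opposite copies of one network. For any accurate learner whose only secret is $b$, updates with zero residual then have $\delta$ of nearly $1/2$ or more (Theorem 7).

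► **A repair.** If the copy is chosen secretly and independently of $b$, the unchanged CEU update has $\epsilon=O(t^2\sqrt{\log(1/\delta)}/\sigma)$ (Theorem 8). On the graph above, one secret bit suffices.

## 2 RELATED WORK

**Convex models.** Linear objective perturbation is due to Chaudhuri et al. [1]. Guo et al. [8] combined it with a Newton step and certified removal through the gradient residual. CGU [3], CEU [13] and ScaleGUN [14] carry this approach to graphs. IDEA [5] leaves the objective unperturbed but also assumes strong convexity. Watkins and Arora [12] analyze gradient descent on strongly convex perturbed objectives. Our upper bounds use the change-of-variables technique of [1, 12].

**Non-convex models.** Existing certificates add noise to the output [15] or to the iterates [4, 10]. Neel et al. [11] make non-convex objective perturbation private on discrete domains, or with additional output noise. On the negative side, [16] builds a ReLU instance in which local statistics leave the risks of the retrained model ambiguous. Our obstruction arises even when the local update is exact. To our knowledge, Theorem 6 is the first matching upper and lower bound for the CEU mechanism on a non-convex model.

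**Geometric ideas.** The "angle over π" formula in Section 6 parallels hyperplane rounding [7]. Theorem 7 uses the classical sign change of an eigenvector carried around a degeneracy [9]. Dym et al. [6] prove related obstructions to continuous canonicalization of network inputs.

## 3 PROBLEM FORMULATION

**Problem setup.** Let $G$ have $n$ nodes, and let $G'$ be $G$ with $k$ edges removed. Their average node losses $L,L':\mathbb R^d\to[0,\infty)$ are continuous. Put $F=L+\frac\lambda2\|\cdot\|^2$, $g=L'-L$ and $F'=F+g$. The learner analyzed in [13] returns

$$\theta_{\rm OR}=\arg\min_\theta\ F(\theta)+b^\top\theta,\qquad b\sim\mathcal N(0,\sigma^2I).\tag{1}$$

The minimizer is almost surely unique, since every minimizer is a supergradient of the concave optimal value as a function of $b$. Retraining uses $F'$ in place of $F$. CEU returns $T(\theta_{\rm OR})$, where

$$T(\theta)=\theta-(\nabla^2F(\theta))^{-1}\nabla g(\theta).\tag{2}$$

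We use (2) only near the minimizers of $F$. Elsewhere, $T$ may be damped or defined arbitrarily.

**Definition 1 (Certified guarantee).** *Let $Q$ and $Q'$ be the laws of the unlearned and retrained parameters. We write $\delta^*(\epsilon)$ for the least $\delta$ such that $Q(S)\le e^\epsilon Q'(S)+\delta$ and $Q'(S)\le e^\epsilon Q(S)+\delta$ for all measurable $S$.*

We study the most benign landscape that symmetry permits.

**Assumption 2.** *(1) A finite group $\Gamma$ of orthogonal maps leaves $L$ and $L'$ invariant. (2) The global minimizers of $F$ form one orbit $\mathcal O$, with $|\mathcal O|\ge2$. Near $\mathcal O$, $F$ is $C^4$ with a positive definite Hessian. (3) The request has size $t$: on a fixed neighborhood of $\mathcal O$, $g$ is $C^3$ with its first three derivatives bounded by $t$, and $|g|\le t$ on the ball $B=\{\frac\lambda2\|\theta\|^2-\|\theta\|\le L(0)+1\}$.*

Smoothness is needed only locally, so ReLU is allowed if no pre-activation on $G$ or $G'$ vanishes at the optimum. Constants $c,C>0$ and those in $O(\cdot)$ may depend on $F$ and the neighborhood, but not on $t$ or $\sigma$. We always take $t\le c$.

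Our GCNs aggregate by $P=D^{-1}A$, where $A$ includes self-loops, and have features of norm at most 1.

**Lemma 3.** *For a GCN of fixed architecture with a smooth activation and cross-entropy loss, one may take $t=Ck/n$, whatever the degrees.*

All proofs are in Appendix A.

## 4 METHODOLOGY

### 4.1 Step 1: The Noise Selects a Well

For $o\in\mathcal O$, let $I_o=-(\nabla^2F(o))^{-1}\nabla g(o)$ be the influence of the request at $o$. For distinct $o,\bar o\in\mathcal O$, define

$$p=\bar o-o,\qquad q=I_{\bar o}-I_o,\qquad N=\{z\perp p:\ z^\top(o''-o)>0\ \text{ for all }o''\in\mathcal O\setminus\{o,\bar o\}\}.$$

The pair is *adjacent* if $N\ne\emptyset$. To first order, $N$ is the set of noise directions for which these two copies tie for the optimum. A closest pair is always adjacent, because then $-(o+\bar o)\in N$.

**Lemma 4 (Wells).** *There are disjoint balls $U_o$ of equal radius around the points $o\in\mathcal O$, called wells, and a constant $c_0>0$, such that the following hold for $\zeta\in[0,1]$ and $\|b\|\le2c_0$.*

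*(a) The function $F+\zeta g+b^\top\theta$ has exactly one stationary point $x_o(\zeta,b)$ in $U_o$, and each of its global minimizers is one of these points. Write $V_o(\zeta,b)$ for the value there.*

*(b) The gap $W_\zeta=V_{\bar o}(\zeta,\cdot)-V_o(\zeta,\cdot)$ is $C$-Lipschitz, vanishes at $0$, and satisfies*

$$\nabla W_0(b)=p+O(\|b\|),\qquad W_1(b)-W_0(b)=q^\top b+O\big(t\|b\|(t+\|b\|)\big).\tag{3}$$

*(c) For $\|b\|\le c_0$, we have $T(x_o(0,b))=x_o(1,\Psi_o(b))$, where $\Psi_o-\mathrm{id}$ and its derivative are $O(t^2)$.*

A *local update with residual $\rho$* is any procedure, possibly randomized, that for $\|b\|\le c_0$ sends $x_o(0,b)$ to a point $y\in U_o$ with $\|\nabla F'(y)+b\|\le\rho$. CEU has $\rho=O(t^2)$. Minimizing within the well has $\rho=0$.

### 4.2 Step 2: A Test That Retraining Always Passes

An observer who knows $G'$ and sees $y\in U_o$ can compute the implied noise $b'=-\nabla F'(y)$. The observer then checks whether another well has a lower value under $b'$. For a retrained model this never happens. Hence

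$$\delta^*(\epsilon)\ \ge\ \Pr[\text{the unlearned model fails the test}]\qquad\text{for every }\epsilon.\tag{4}$$

The outcome is unchanged when $y$ is replaced by $\gamma y$ for $\gamma\in\Gamma$. Randomly relabeling the hidden units before release therefore leaves this bound intact.

## 5 CERTIFIED UNLEARNING GUARANTEE

### 5.1 The Failure Rate of the Update

The test succeeds whenever the request *turns* the segment between two adjacent copies.

**Theorem 5 (Lower Bound).** *Suppose Assumption 2 holds and, for some adjacent pair, the component of $q$ orthogonal to $p$ has norm at least $\omega t$. There is $c>0$, depending also on $\omega$, with the following property. If $t\le c$ and $0<\sigma\le1$, every local update with residual $\rho\le ct\sigma$ satisfies*

$$\delta^*(\epsilon)\ge ct\qquad\text{for every }\epsilon\ge0.$$

This covers CEU when $Ct\le\sigma\le1$, and zero-residual updates at every $\sigma\le1$. The residual criterion [8, Theorem 3] would certify the latter perfectly. It therefore does not extend from convex objectives to objectives with a unique optimum.

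For the exact rate, let $Z_p$ be a standard Gaussian vector in $p^\perp$. Summing over unordered adjacent pairs, define

$$\kappa=\frac1{\sqrt{2\pi}}\sum_{\{o,\bar o\}}\frac{\mathbb E\big[\,|q^\top Z_p|\ \mathbf 1\{Z_p\in N\}\big]}{\|p\|}.\tag{5}$$

**Theorem 6 (Exact Rate).** *Fix $F$ and $\epsilon>0$, and suppose Assumption 2 holds. If $t\to0$, $t/\sigma\to0$ and $\sigma\ln(1/t)\to0$, then CEU satisfies*

$$\delta^*(\epsilon)=\kappa+o(t).$$

The quantity $\kappa$ involves neither $\epsilon$ nor $\sigma$. Within this range, extra noise and a larger privacy budget give no first-order improvement.

### 5.2 Sequential Unlearning with Other Learners

One might try to select the copy by sorting the hidden units, by a sign convention, or by running an optimizer from a public initialization. Each such learner is a function of the graph and $b$. The next theorem treats all of them, in the sequential setting of [13, Appendix D].

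**Theorem 7 (Order of Deletion).** *There are $\lambda,c,C>0$ and, for infinitely many $n$, an $n$-node graph with edge set $E_1\sqcup E_2$, such that the following holds for a two-layer tanh GCN with one hidden unit and four classes.*

*Let $b$ have any distribution, and put $\pi_0=\Pr[\|b\|\le c]$. Let $\mathcal A$ be any measurable rule that maps a graph and $b$ to a stationary point of the perturbed objective, with value within $c$ of the minimum when $\|b\|\le c$. Remove all edges one at a time, taking either $E_1$ first or $E_2$ first. Then, for every $\epsilon$:*

*(a) With zero-residual local updates, the final model has $\delta^*(\epsilon)\ge\pi_0/2$ for one of the two orders. Moreover, some single-edge request on a graph along the way has $\delta^*(\epsilon)\ge\pi_0/n$.*

*(b) With CEU, the final residual is less than $C/n$ when $\|b\|\le c$, yet one order has $\delta^*(\epsilon)\ge(\pi_0-\xi)/2$. Here $\xi$ is the probability that $\|b\|\le c$ and that $\mathcal A$, on the final graph, takes values in both wells on the open ball of radius $C/n$ around $b$.*

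*We have $\xi=0$ if $\mathcal A$ chooses the well without using $b$, and $\xi=O(1/(n\sigma))$ for learner (1).*

### 5.3 Restoring the Certificate

The *secret-well learner* has three steps.

1. Compute a minimizer of $F$, without noise.
2. Apply a secret, uniformly random element of $\Gamma$, obtaining $o$.
3. Draw $b\sim\mathcal N(0,\sigma^2I)$ and minimize $F+b^\top\theta$ within $U_o$.

Retraining uses the same learner. The update (2) needs neither secret.

**Theorem 8 (Second-order Certificate).** *Consider successive requests of sizes $t_1,t_2,\dots,t_r$, each satisfying Assumption 2, with common constants in Lemma 4. Put $s=\sum_jt_j^2$ and $\Lambda=\sqrt d+1+\sqrt{2\ln(1/\delta)}$. If $\sigma\Lambda\le c$ and $s\le c\sigma$, then CEU with the secret-well learner is $(\epsilon,\delta)$-certified with*

$$\epsilon=Cs\Lambda/\sigma.$$

Neither ingredient suffices alone. Secret relabeling of learner (1) fails by Section 4.2, and a fixed noise-independent choice fails by Theorem 7. On the graph of Theorem 7, $\Gamma=\{\pm I\}$ and $s=O(1/n)$, so one secret bit gives $\epsilon=O(\Lambda/(n\sigma))$.

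## 6 CASE STUDIES

We verify the hypotheses on two-layer GCNs with logits $P\phi(PXw)a$, where $w\in\mathbb R^{2\times h}$ and $a\in\mathbb R^h$. The loss is logistic and the graph is a perfect matching.

**Proposition 9 (tanh, any width).** *Let $\phi=\tanh$ and $0<\lambda<1/6$. On half of the edges, give the endpoints features $(2,1)/3$ and $(0,-1)/3$ and label $+1$. Negate the features and labels on the other half. Removing any $k$ edges satisfies Assumption 2 and the hypothesis of Theorem 5 with $t=\Theta(k/n)$, and*

$$\kappa=\frac1\pi\sum_{j=1}^h\omega_j\ \ge\ \frac{1-6\lambda}{6\sqrt2\,\pi\lambda}\cdot\frac{hk}{n},$$

*where $\omega_j$ is the first-order angle through which the update turns the weights of unit $j$.*

For $\lambda=0.01$, as in [13], this gives $\kappa\ge3.5\,hk/n$. At their width $h=32$, it gives $\kappa\ge112\,k/n$.

**Proposition 10 (ReLU).** *Let $\phi=\mathrm{ReLU}$, $h=2$ and $0<\lambda<1/8$. Use the same graph with features $(3,1)/4$ and $(1,-1)/4$. Removing $k$ positively labeled edges satisfies Assumption 2 and the hypothesis of Theorem 5 with $t=\Theta(k/n)$.*

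**Unlearning capacity.** On either example, take $\delta=n^{-2}$, a fixed $\epsilon\in(0,1]$, and $\sigma=c/\sqrt{\ln n}$. For large $n$, CEU with learner (1) cannot certify the removal of even one edge. With the secret-well learner, the same noise and update certify $\Omega(n\sqrt{\epsilon/\ln n})$ edges.

## 7 CONCLUSION

In a deep GNN, the noise of CEU both masks the residual and chooses among equivalent networks. The second role causes a first-order failure that no residual bound detects. Assigning that role to a separate secret removes the failure.

Our results assume a nondegenerate optimum, and the constants depend on the landscape and the dimension. The repair also assumes that noiseless training reaches that optimum. Two cases remain open: networks with a manifold of minimizers, and optimizers that use the noise from the start but begin at a secret random initialization.

## APPENDIX

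## A COMPLETE PROOFS

### A.1 Proof of Lemma 3

We adapt the counting argument of [3] to nonlinear layers. By the triangle inequality, it suffices to remove one edge. Let $r_v$ be the $\ell_1$ change in row $v$ of $P$. It equals $2/D_{vv}$ at the two endpoints and zero elsewhere.

Since $P$ averages, all hidden states are bounded in $C^3$ as functions of $\theta$ on a fixed ball, uniformly over graphs. Each layer, and the loss, is Lipschitz on bounded subsets of $C^3$. The vector $\eta^{(i)}$ of nodewise $C^3$ changes at layer $i$ therefore satisfies $\eta^{(0)}=0$ and $\eta^{(i)}\le C(P\eta^{(i-1)}+r)$.

Reversibility gives $\sum_u(P^j)_{uv}=D_{vv}\sum_u(P^j)_{vu}/D_{uu}\le D_{vv}$. Hence $\mathbf 1^\top P^jr\le4$ for every $j$, and the average loss changes by $O(1/n)$ in $C^3$. □

### A.2 Proof of Lemma 4

(a) Choose the wells so that $F$ is strongly convex on each. For small $t$, so is $F+\zeta g+b^\top\theta$. Its minimizer over $U_o$ is within $O(t+\|b\|)$ of $o$. It is therefore interior, and is the only stationary point there.

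Comparison with $\theta=0$ places every global minimizer in $B$. On $B$, outside the interiors of the wells, $F\ge\min F+c$, while the perturbation is $O(t+\|b\|)$. So the global minimizers lie in the wells.

(b) By symmetry, $V_o(\zeta,0)$ does not depend on $o$. The envelope theorem gives $\nabla_bV_o=x_o$. This proves the Lipschitz bound and the first part of (3). Implicit differentiation gives

$$\partial_\zeta x_o=-\big(\nabla^2(F+\zeta g)(x_o)\big)^{-1}\nabla g(x_o)=I_o+O\big(t(t+\|b\|)\big).$$

Thus $\nabla(W_1-W_0)=q+O(t(t+\|b\|))$. Integrating from $0$ to $b$ gives the second part.

(c) Put $v=T(\theta)-\theta$, which is $O(t)$ in $C^1$ on the wells. By (2) and Taylor's formula,

$$R(\theta):=\nabla F'(T\theta)-\nabla F(\theta)=\int_0^1\Big((1-u)\,\nabla^3F(\theta+uv)[v,v]+\nabla^2g(\theta+uv)\,v\Big)du.$$

So $R=O(t^2)$ in $C^1$. Take $\Psi_o(b)=b-R(x_o(0,b))$, and note that $x_o(0,\cdot)$ has a bounded derivative. □

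### A.3 Proof of Theorem 5

The cone $N$ is open in $p^\perp$, so it contains a fixed closed ball of $p^\perp$. By the hypothesis on $q$, that ball contains a smaller ball $Z$, of fixed radius, on which $q^\top z$ has constant sign and magnitude at least $c_1t$. Exchanging $o$ and $\bar o$ if needed, assume $q^\top z\le-c_1t$ on $Z$.

Let $\hat p=p/\|p\|$ and let $\eta>0$ be a small constant. Consider $b=\eta\sigma z+u\hat p$ with $z\in Z$. By (3), $W_0$ increases in $u$ with slope between $\|p\|/2$ and $2\|p\|$, and it vanishes at some $u_0(z)=O(\eta^2\sigma^2)$. Restrict to

$$u_0(z)<u<u_0(z)+\frac{c_1\eta t\sigma}{8\|p\|}.$$

Then $0<W_0(b)\le c_1\eta t\sigma/4$. For every other $o''\in\mathcal O$,

$$V_{o''}(0,b)-V_o(0,b)=(o''-o)^\top b+O(\|b\|^2)>0.$$

So training selects $U_o$. On the other hand, (3) gives, for small $\eta$ and $t$,

$$W_1(b)\le\tfrac14c_1\eta t\sigma-c_1\eta t\sigma+O\big(\eta t\sigma(\eta+t)\big)\le-\tfrac12c_1\eta t\sigma.$$

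The updated model has implied noise $b'$ with $\|b'-b\|\le\rho$. Since $W_1$ is Lipschitz, $\rho\le ct\sigma$ implies $W_1(b')<0$, and the model fails the test.

The region of such $b$ has volume at least $ct\sigma^d$ and lies in $\{\|b\|\le\sigma\}$. Its Gaussian measure is at least $ct$, and (4) applies. □

### A.4 A Change of Variables

**Lemma 11.** *Let $\sigma\le1\le\Lambda$ and $K=\{\|b\|\le\sigma\Lambda\}$. Suppose $\Psi$ is $C^1$ on $K$, and that $\Psi-\mathrm{id}$ and its derivative are bounded by $\eta\le\sigma/2$. Then $\Psi$ is injective, and $\Psi(K)$ contains the ball of radius $\sigma(\Lambda-1)$. On $\Psi(K)$, the image of the Gaussian measure restricted to $K$ has density within a factor $e^{\pm C\eta\Lambda/\sigma}$ of the Gaussian density.*

*Proof.* The map $\Psi-\mathrm{id}$ is a contraction on the convex set $K$, which gives injectivity. For $\|y\|\le\sigma(\Lambda-1)$, the contraction $b\mapsto y-(\Psi(b)-b)$ maps $K$ into itself, and its fixed point is a preimage of $y$. The absolute log density ratio at $\Psi(b)$ is at most

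$$\frac{\big|\|\Psi(b)\|^2-\|b\|^2\big|}{2\sigma^2}+|\ln\det D\Psi(b)|\le\frac{2\eta\Lambda}\sigma+2d\eta.\qquad\square$$

We also use the standard bound $\Pr[\|b\|>\sigma(\sqrt d+u)]\le e^{-u^2/2}$.

### A.5 Proof of Theorem 6

Take $\Lambda=\sqrt d+1+2\sqrt{\ln(1/t)}$ and $K$ as above. Then $\Pr[\|b\|>\sigma(\Lambda-1)]\le t^2$ and $\sigma\Lambda^2\to0$.

Let $X_o$ be the set of $b\in K$ for which well $o$ is lowest at $(0,b)$ but not at $(1,\Psi_o(b))$. Let $Y_o$ be the set of $b\in K$ for which it is lowest at $(1,\Psi_o(b))$ but not at $(0,b)$. Ties are null sets, because the gaps have nonvanishing gradients.

**Reduction to $X_o$ and $Y_o$.** By (4), $\delta^*(\epsilon)\ge\sum_o\Pr[X_o]$. For the converse, describe a model by its well and its implied noise. In these coordinates, Lemma 11 with $\eta=Ct^2$ shows that the two laws have density ratio $1+o(1)$ wherever both select the well. The remaining unlearned mass comes from the sets $X_o$, and the remaining retrained mass comes from the sets $\Psi_o(Y_o)$, apart from tails of mass at most $t^2$. Therefore

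$$\delta^*(\epsilon)\le(1+o(1))\max\Big\{\sum_o\Pr[X_o],\ \sum_o\Pr[Y_o]\Big\}+t^2.$$

It remains to show that both sums equal $\kappa+o(t)$.

**One pair of wells.** Fix an ordered pair $(o,\bar o)$ and write $b=\sigma(z+u\hat p)$ with $z\perp p$. By Lemma 4, uniformly on $K$,

$$\frac{W_0(b)}\sigma=u\|p\|+o(1),\qquad\partial_u\frac{W_0(b)}\sigma=\|p\|+o(1),$$

$$\frac{W_1(\Psi_o(b))-W_0(b)}\sigma=q^\top(z+u\hat p)+o(t).$$

The last error is $O(t^2/\sigma+t^2\Lambda+t\sigma\Lambda^2)$.

Let $D_{o\bar o}\subset K$ be the set on which $W_0(b)$ and $W_1(\Psi_o(b))$ have opposite signs. On this set $u=o(1)$, and its section over any $z$ has length $O(t(1+\|z\|))$. For fixed $z$:

- the part of the section with $W_0>0$ has length $(q^\top z)_-/\|p\|+o(t)$;
- the part with $W_0<0$ has length $(q^\top z)_+/\|p\|+o(t)$.

**All pairs.** Up to ties, $X_o\cup Y_o\subset\bigcup_{\bar o}D_{o\bar o}$. The orbit lies on a sphere, so no three of its points are collinear. Hence, for almost every $z\perp p$, we have $z^\top(o''-o)\ne0$ for all other $o''$.

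For such a $z$ and small $t$, this sign decides the comparison of $o$ with $o''$ throughout the section, both before and after the update. The section therefore meets no other set $D_{oo''}$. If $z\in N$, its two parts lie in $X_o$ and $Y_o$ respectively. Otherwise it meets neither.

The Gaussian density in $u$ tends to $1/\sqrt{2\pi}$ on the section. Dominated convergence in $z$ gives

$$\sum_o\Pr[X_o]=\frac1{\sqrt{2\pi}}\sum_{(o,\bar o)}\frac{\mathbb E[(q^\top Z_p)_-\mathbf 1\{Z_p\in N\}]}{\|p\|}+o(t),$$

and the same formula holds for $Y_o$ with positive parts. Reversing a pair preserves $N$ and negates $q$. So both sums equal $\kappa+o(t)$. □

### A.6 Proof of Theorem 7

**The graph.** The logits are $P\tanh(PXw)a^\top$, with $w\in\mathbb R^2$ and $a\in\mathbb R^4$. A *pair* $(i;y,y')$ consists of two nodes with features $e_i,-e_i$ and labels $y,y'$. If the two nodes are joined by an edge, their logits vanish and their total loss is $2\ln4$. If they are isolated, their total loss is

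$$2\ln4+\chi(a\tanh w_i)+\chi(-a\tanh w_i)-(a_y-a_{y'})\tanh w_i.$$

Here $\chi(f)=\ln(\frac14\sum_ye^{f_y})-\frac14\sum_yf_y=\frac18\|\Pi f\|^2+O(\|f\|^3)$, and $\Pi$ projects orthogonally to $\mathbf 1$.

Fix a large integer $J$. For $m\ge1$, the graph consists of:

- $Jm$ isolated pairs $(i;y,y)$ for each $i\in\{1,2\}$ and $y\in\{1,2,3,4\}$;
- $m$ isolated pairs $(1;1,2)$, $m$ isolated pairs $(1;4,3)$, and $2m$ isolated pairs $(2;3,4)$;
- $2m$ joined pairs $(1;1,2)$, whose edges form $E_1$;
- $2m$ joined pairs $(1;3,4)$, whose edges form $E_2$.

Thus $n=16(J+1)m$. Set $\lambda=m/n$.

After removing $(1+\alpha)m$ edges of $E_1$ and $(1+\beta)m$ edges of $E_2$, the objective $F_{\alpha\beta}$ is affine in $(\alpha,\beta)$, even in $\theta=(w,a)$, and independent of $m$. The two orders trace the two halves of the boundary of $[-1,1]^2$, from $(-1,-1)$ to $(1,1)$.

**The minimizers.** As $J\to\infty$, the function $\hat F(\theta)=\frac{Jn}m\big(F_{\alpha\beta}(\theta/\sqrt J)-\ln4\big)$ converges in $C^2$ on compact sets, uniformly in $(\alpha,\beta)$, to

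$$F_\infty=\|w\|^2\|\Pi a\|^2-w^\top Ma+\tfrac12\|\theta\|^2,\qquad M=\begin{pmatrix}2+\alpha&-2-\alpha&\beta&-\beta\\0&0&2&-2\end{pmatrix}.$$

The leading eigenvector of $MM^\top$ makes an angle with $e_1$ equal to half the argument of

$$\Phi(\alpha,\beta)=\big((2+\alpha)^2+\beta^2-4,\ 4\beta\big).$$

The first coordinate has the sign of $\alpha$ when $\alpha=\pm1$, and the second has the sign of $\beta$ when $\beta=\pm1$. So, on the boundary, $\Phi$ never vanishes and winds once around the origin. The top singular value $\varsigma\ge\sqrt8$ of $M$ is therefore simple there, and its singular vectors change sign after one circuit.

Put $r=\|w\|\|\Pi a\|$, and let $\hat w,\hat a$ be the directions of $w$ and $\Pi a$. Since $M=M\Pi$,

$$F_\infty=r^2-(\varsigma-1)r+\tfrac12(\|w\|-\|\Pi a\|)^2+\tfrac12\|a-\Pi a\|^2+r(\varsigma-\hat w^\top M\hat a).$$

This has exactly two global minimizers. They are opposite, nondegenerate, and aligned with the top singular pair.

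Isolated nodes with a common feature share their logits and have label frequencies $\frac14+O(1/J)$. Their mean loss is at least the entropy of these frequencies, which is $\ln4-O(J^{-2})$. Hence $\hat F\ge\frac12\|\theta\|^2-C$ uniformly in $J$, and its minimizers stay in a fixed compact set.

For a large fixed $J$, it follows that $F_{\alpha\beta}$ has exactly two global minimizers at every boundary point. They are nondegenerate, and one circuit exchanges them. By compactness, Lemma 4 holds along the boundary with common constants, and each single-edge request has $t=O(1/n)$.

**The two orders.** Let $\|b\|\le c$. For small $c$, near-optimality places the trained model in a well. Local updates follow the continuous branch of wells, so the two orders end at points $y_1,y_2$ in *different* wells of the final graph $G'$.

With zero residual, the implied noises $b_1,b_2$ of these points equal $b$. With CEU, Lemma 4(c) changes the implied noise by $O(n^{-2})$ at each of the $4m$ steps. By induction the lemma remains applicable, and $\|b_i-b\|<C/n$.

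The retrained model always lies in

$$S'=\{y:\ \mathcal A(G',-\nabla F'(y))=y\}.$$

If both $y_1$ and $y_2$ lie in $S'$, then $\mathcal A(G',b_1)$ and $\mathcal A(G',b_2)$ lie in different wells. This is impossible in case (a), and has probability at most $\xi$ in case (b). Thus $\Pr[y_1\notin S']+\Pr[y_2\notin S']$ is at least $\pi_0$ or $\pi_0-\xi$, respectively. This proves both bounds on the final model.

In case (a), for every $\|b\|\le c$, one of the $8m\le n$ steps of the two orders starts at the learner's output and ends elsewhere than the learner's next output. Some fixed step does so with probability at least $\pi_0/n$. Its result has implied noise $b$, so it lies outside the corresponding set $S'$. This proves the single-edge bound.

Finally, for learner (1), a change of well within distance $C/n$ of $b$ forces the gap between the two wells to be $O(1/n)$. The gap has slope at least $\|p\|/2$ along $\hat p$, so $\xi=O(1/(n\sigma))$. □

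### A.7 Proof of Theorem 8

By Lemma 4(a) and symmetry, each request gives a bijection $o\mapsto x_o(1,0)$ between consecutive sets of global minimizers. The final well is therefore uniform, and independent of the noise, under both unlearning and retraining. Condition on it.

For noise in $K=\{\|b\|\le\sigma\Lambda\}$, the retrained model has implied noise $b$. The unlearned model has implied noise $\Psi(b)$, where $\Psi$ is the composition of the maps in Lemma 4(c).

The total displacement is at most $Cs$, so all intermediate noises remain in the domain of that lemma. The derivative of $\Psi$ differs from the identity by at most $\prod_j(1+Ct_j^2)-1=O(s)$.

Lemma 11 now bounds the log density ratio by $Cs\Lambda/\sigma$, apart from noise events of probability at most $\delta$ under each law. The well and the implied noise determine the model. Averaging over the well completes the proof. □

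### A.8 Proof of Proposition 9

Let $\ell(u)=\ln(1+e^{-u})$ and $f(x)=\sum_ja_j\tanh(w_{1j}x_1+w_{2j}x_2)$. Since $f$ is odd, both halves of the graph contribute equally. With $x=(2,1)/3$, $x'=(0,-1)/3$ and $z=(1/3,0)$,

$$L=\ell(f(z)),\qquad g=\tfrac kn\big[\ell(f(x))+\ell(f(x'))-2\ell(f(z))\big].$$

At a minimizer, every $w_{2j}$ is zero. Put $s_j=a_j\tanh(w_{1j}/3)$ and $Y_j=\tanh^2(w_{1j}/3)$. The objective becomes

$$\ell\Big(\sum_js_j\Big)+\frac\lambda2\sum_j\Big(\frac{s_j^2}{Y_j}+9\,\mathrm{artanh}^2\sqrt{Y_j}\Big),$$

with $0/0=0$, since $a_j=0$ is optimal when $Y_j=0$.

This function is convex. It is strictly convex in $Y$, because $\mathrm{artanh}^2\sqrt Y$ is a power series with positive coefficients. The optimal $Y$ is thus unique, and its entries are equal by symmetry. They are positive, since the origin is a strict saddle of $F$ when $\lambda<1/6$.

Where all $Y_j>0$, the Hessian in $(s,Y)$ is positive definite. So the minimizers of $F$ are nondegenerate and form a single orbit under the $2^h$ sign flips. In this orbit the $s_j$ are equal and positive.

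Adjacent minimizers differ in the sign of one unit. If that unit has weights $\theta_j$ and influence $I_j$, then $p=-2\theta_j$ and $q=-2I_j$ in its coordinates, and both vanish elsewhere. The $2^{h-1}$ corresponding cones partition $p^\perp$ up to a null set. Let $I_j^\perp$ be the component of $I_j$ orthogonal to $\theta_j$. Then (5) gives $\kappa=\frac1\pi\sum_j\omega_j$, with $\omega_j=\|I_j^\perp\|/\|\theta_j\|$.

Take the copy with $a_j>0$ and $\tau=w_{1j}/3>0$, and put $\mu=|\ell'(f(z))|$. Stationarity reads

$$\lambda a_j=\mu\tanh\tau,\qquad9\lambda\tau=\mu a_j\,\mathrm{sech}^2\tau.$$

Since $\tanh\tau\ge\tau\,\mathrm{sech}^2\tau$, these imply $a_j\ge w_{1j}$ and $\mu\,\mathrm{sech}^2\tau\le3\lambda$. Using $f(x)\ge f(z)$ and $f(x')=0$,

$$\frac{\partial g}{\partial w_{2j}}=\frac kn\cdot\frac{a_j}3\Big(\frac12-|\ell'(f(x))|\,\mathrm{sech}^2 2\tau\Big)\ge\frac kn\cdot\frac{a_j(1-6\lambda)}6.$$

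The objective $F$ depends on $w_{2j}$ only through $\frac\lambda2w_{2j}^2$, and this coordinate is orthogonal to $\theta_j$. Hence $\|I_j^\perp\|\ge\lambda^{-1}\partial g/\partial w_{2j}$. Dividing by $\|\theta_j\|\le\sqrt2a_j$ proves the bound and the hypothesis of Theorem 5. □

### A.9 Proof of Proposition 10

The aggregated features are $\pm(1/2,0)$. Let $s_\pm$ be the margins of the two classes. A unit contributes $a_jw_{1j}/2$ to at most one margin, and pays at least $\lambda|a_jw_{1j}|$ in regularization. Hence

$$F\ge\sum_\pm\big(\tfrac12\ell(s_\pm)+2\lambda|s_\pm|\big).$$

For $\lambda<1/8$, each summand has a unique minimizer $s>0$. The minimum is attained exactly when one unit serves each class, with $a_j=w_{1j}=\pm\sqrt{2s}$ and $w_{2j}=0$. So the minimizer is unique up to swapping the units. No pre-activation vanishes there, before or after the removal.

Near this point, $F$ is a sum of two terms of the form

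$$\tfrac12\ell(s_j)+2\lambda s_j+\tfrac\lambda2(a_j-w_{1j})^2+\tfrac\lambda2w_{2j}^2,\qquad s_j=a_jw_{1j}/2.$$

The minimizer is therefore nondegenerate.

For the unit serving the positive class,

$$\frac{\partial g}{\partial w_{2j}}=\frac kn\cdot\frac{a_j}4\big(\ell'(3s/2)-\ell'(s/2)\big)\ne0.$$

For the other unit this derivative is zero. Thus $q$ has a $w_2$-coordinate of order $k/n$, while $p$ has none. This is the hypothesis of Theorem 5. □
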